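\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbf{V}}

\begin{document}
\title{\LARGE A Short Proof of Size-Independent Convergence Rate of Consensus with Asymmetric Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hao and Barooah: on a $D$-dimensional lattice with asymmetric weights, the convergence rate of distributed consensus has a positive lower bound that does not depend on the number of agents. The proof subtracts the eigenvalue equations at the two ends of a single edge, chosen so that a weighted difference of the eigenvector is largest there. It uses no lemma or outside result, and treats all dimensions and both ends of the spectrum at once. The resulting constant is the best possible. The same argument applies to lattices with diagonal and longer links.
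\end{abstract}

\section{Introduction}
A distributed consensus protocol brings the agents of a network to agreement by having each of them repeatedly form a weighted average of its own state and those of its neighbors. On a lattice with symmetric weights, agreement becomes slower as the lattice grows. Hao and Barooah~\cite[Theorem 2]{HB} showed that asymmetry removes this effect. If the forward and backward weights differ along every axis, then the convergence rate, measured by the spectral gap, stays above a positive constant.

Their proof finds every eigenvalue of the weight matrix. It takes the spectrum of a path from a theorem on tridiagonal Toeplitz matrices with perturbed corners~\cite{YC}, passes to $D$ dimensions through Kronecker sums, and then estimates the second largest and the smallest eigenvalue separately.

The weight matrix is also the transition matrix of a biased random walk, so other methods are available. For birth--death processes, bounds on the gap through weighted differences go back to van Doorn, Zeifman and Chen~\cite{vD,Ze,Chen}. Chafa\"i and Joulin~\cite{CJ} obtain such bounds from a commutation relation between the generator and a weighted gradient. In the control literature, a uniform bound for asymmetric paths is obtained in~\cite{Herman} by diagonal scaling and Gerschgorin's theorem. These results are one-dimensional. For biased chains on larger state spaces, Greenberg, Pascoe and Randall~\cite{GPR} used path coupling with an exponential metric; see also~\cite{LP}.

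In this paper, we prove the theorem directly from the eigenvalue equation. An eigenvector that is not constant must vary along some axis. Its weighted differences along that one axis satisfy a closed linear relation, whose coefficients are nonnegative and add up to less than one. Evaluating this relation at the largest difference finishes the proof.

The ingredients are not new. The exponential weight is the one in~\cite[Remark 3.4]{CJ} and~\cite{GPR,LP}, which are the closest earlier works. Looking at an entry of largest modulus is the usual proof of Gerschgorin's theorem, and is also the idea behind Chen's eigenvalue bound for contracting chains~\cite[Theorem 13.1]{LPW}. Our contribution is to apply them on the whole lattice along a single axis. The reduction to paths, the separate treatment of negative eigenvalues, and the coupling and its metric then all become unnecessary.

Section~\ref{sec:stat} fixes the notation. Section~\ref{sec:lattice} states the theorem and compares its proofs, Section~\ref{sec:gen} extends it to more general graphs, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

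\section{Problem statement}\label{sec:stat}
The agents are the points $i=(i_1,\dots,i_D)$ of the lattice
\[
\V=\{1,\dots,N_1\}\times\dots\times\{1,\dots,N_D\},\qquad N=N_1\cdots N_D\ge 2 .
\]
Let $e_1,\dots,e_D$ be the unit coordinate vectors. The states evolve by $x(k+1)=Wx(k)$, where
\begin{align}\label{eq:weights}
W_{i,i+e_d}=c_d,\qquad W_{i,i-e_d}=a_d
\end{align}
whenever the neighbor in question belongs to $\V$. The other off-diagonal entries are zero, and the diagonal entries make each row sum equal to $1$. As in~\cite{HB}, the constants satisfy
\begin{align}\label{eq:hyp}
a_d,c_d>0,\qquad a_d\ne c_d,\qquad b:=1-\sum_{d=1}^D(a_d+c_d)\ge 0 .
\end{align}
With $\sigma(W)$ denoting the set of eigenvalues of $W$, the \emph{convergence rate} is
\[
R=1-\max\{|\lambda| : \lambda\in\sigma(W)\setminus\{1\}\}.
\]
The problem is to bound $R$ from below independently of $N_1,\dots,N_D$.

For $i\in\Z^D$, let $[i]$ be the nearest point of $\V$, so that $[i]_d=\min\{\max\{i_d,1\},N_d\}$. We extend every vector $\phi\in\mathbb{C}^{\V}$ to $\Z^D$ by $\phi(i)=\phi([i])$. An agent keeps the weight of a missing neighbor for itself. Hence at every $i\in\V$, including the boundary,
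\begin{align}\label{eq:W}
(W\phi)(i)=b\,\phi(i)+\sum_{d=1}^D\big(c_d\,\phi(i+e_d)+a_d\,\phi(i-e_d)\big).
\end{align}

\section{Convergence rate on $D$-dimensional lattices}\label{sec:lattice}

\subsection{Lower bound with asymmetric weights}
The following is~\cite[Theorem 2]{HB}, with an explicit constant.

\begin{theorem}\label{thm:main}
Let $W$ have the weights~\eqref{eq:weights}--\eqref{eq:hyp}. Then, for all $N_1,\dots,N_D$,
\begin{align}\label{eq:main}
R\ \ge\ c_0:=\min_{1\le d\le D}\big(\sqrt{a_d}-\sqrt{c_d}\,\big)^2\in(0,1).
\end{align}
\end{theorem}

A small change in the proof gives the exact rate, which can also be derived from the spectrum computed in~\cite{HB}. It is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:exact}
Under the same assumptions,
\[
R=\min_{d:\,N_d\ge2}\Big(a_d+c_d-2\sqrt{a_dc_d}\,\cos\frac{\pi}{N_d}\Big).
\]
In particular, $R\to c_0$ as all $N_d\to\infty$, so no larger constant is possible in~\eqref{eq:main}.
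\end{proposition}

\begin{remark}
For $D=1$, $c_1=0.3$ and $a_1=0.2$, we get $c_0=0.5-2\sqrt{0.06}$, the bound in the numerical example of~\cite{HB}. For $c_d=\frac{1+\varepsilon}{2D}$ and $a_d=\frac{1-\varepsilon}{2D}$ with $0<\varepsilon<1$, we get
\[
R\ge\frac{1-\sqrt{1-\varepsilon^2}}{D}\ge\frac{\varepsilon^2}{2D}.
\]
Thus the bound that~\cite[Theorem 3]{HB} gives for a continuum approximation holds for the lattice itself.
\end{remark}

\begin{remark}
In the arXiv version of~\cite{HB}, the estimate of the second largest eigenvalue has a maximum over $d$ where a minimum is needed, and the estimate of the smallest eigenvalue has the wrong sign in front of $2\sqrt{a_dc_d}$. Neither slip affects the statement of the theorem. Once corrected, the two estimates also lead to~\eqref{eq:main}.
\end{remark}

\subsection{Comparison with other proofs}
We know of three other routes to Theorem~\ref{thm:main}. The first is that of~\cite{HB}; the other two can be assembled from the Markov chain literature.

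\begin{enumerate}
\item \emph{Explicit spectrum.} One solves the eigenvalue problem on a path, writes $I-W$ as a Kronecker sum, adds the eigenvalues of the summands, and bounds the two ends of the spectrum.

\item \emph{A one-dimensional gap estimate.} The first of these steps can be replaced by weighted differences~\cite{Chen}, \cite[Remark 3.4]{CJ}, by a Hardy-type inequality~\cite[Remark 3.5]{CJ}, or by Cheeger's inequality. The passage to $D$ dimensions remains. So does a separate argument near the eigenvalue $-1$, since~\eqref{eq:hyp} allows $b=0$, in which case $W_{i,i}=0$ at every interior node.

\item \emph{Path coupling.} Following~\cite{GPR,LP}, one gives exponential lengths to the edges in all $D$ directions, couples the walks started at the two ends of an edge, and checks that their expected distance contracts. The path coupling theorem~\cite[Theorem 14.6]{LPW} extends the contraction to all pairs of nodes. Chen's theorem~\cite[Theorem 13.1]{LPW} then turns it into an eigenvalue bound.
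\end{enumerate}

The proof in the appendix consists of one identity and one use of the triangle inequality. The identity corresponds to the one-dimensional computation in the second route, and to the check on an edge in the third. The remaining steps of those routes are not proved by other means; they are not needed. In particular, we never use the Perron vector or reversibility, and we need not know that the eigenvalues are real.

\section{Convergence rate in more general graphs}\label{sec:gen}
Since the proof does not split the lattice into paths, it allows links that are not parallel to the axes. Let $p_s\ge0$, $s\in\Z^D$, be weights with sum $1$, of which finitely many are nonzero. Define
\begin{align}\label{eq:Wgen}
(W\phi)(i)=\sum_s p_s\,\phi([i+s]),\qquad i\in\V .
\end{align}
In words, agent $i$ gives weight $p_s$ to the agent nearest to $i+s$. The matrix~\eqref{eq:W} is the case in which only $s=0$ and $s=\pm e_d$ occur.

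\begin{theorem}\label{thm:gen}
Let $W$ be given by~\eqref{eq:Wgen}, and suppose that $\sum_s p_s s_d\neq0$ for every $d$. Then every eigenvalue $\lambda$ of $W$ that has a nonconstant eigenvector satisfies
\[
|\lambda|\ \le\ \rho_0:=\max_{1\le d\le D}\ \inf_{r>0}\ \sum_s p_s\,r^{-s_d}\ <\ 1 .
\]
In particular, $R\ge1-\rho_0$ for all $N_1,\dots,N_D$.
\end{theorem}

For $D=1$, the constant $\rho_0$ is the familiar rate of a random walk reflected on a half-line; see~\cite{LT}. For $D\ge2$, the matrix $I-W$ is in general not a Kronecker sum, so the method of~\cite{HB} does not apply.

\section{Conclusions and future work}\label{sec:conc}
We showed that the size-independent convergence rate of asymmetric consensus on lattices follows, with the best constant, from the eigenvalue equations at two neighboring agents. The argument relies on all agents using the same pattern of weights, which makes the relation between differences closed. It therefore does not settle the question raised in~\cite{HB} of which irregular geometric graphs have a size-independent rate under the weight design proposed there.

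\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $W\phi=\lambda\phi$ with $\phi\ne0$ and $\lambda\ne1$. Then $\phi$ is not constant, so it varies along some axis, say the first. Put $r=\sqrt{c_1/a_1}$ and
\begin{align}\label{eq:u}
u(i)=r^{i_1}\big(\phi(i+e_1)-\phi(i)\big),\qquad i\in\Z^D .
\end{align}
We have $u(i)=u([i])$ if $1\le i_1<N_1$, and $u(i)=0$ otherwise. So $|u|$ attains its maximum $M>0$ over $\Z^D$ at a point $i$ with $i,\,i+e_1\in\V$. Subtracting~\eqref{eq:W} at $i$ from~\eqref{eq:W} at $i+e_1$ and multiplying by $r^{i_1}$ gives
\begin{align}\label{eq:key}
\lambda u(i)={}&b\,u(i)+\sqrt{a_1c_1}\,\big(u(i+e_1)+u(i-e_1)\big)\notag\\
&+\sum_{d=2}^D\big(c_d\,u(i+e_d)+a_d\,u(i-e_d)\big).
\end{align}
The coefficients on the right are nonnegative, and their sum is $1-(\sqrt{a_1}-\sqrt{c_1})^2\le1-c_0$. Hence $|\lambda|M\le(1-c_0)M$, and so $R\ge c_0$.
\end{IEEEproof}

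\medskip
\begin{IEEEproof}[Proof of Proposition~\ref{prop:exact}]
For each $d$ with $N_d\ge2$, let
\[
\rho_d=1-a_d-c_d+2\sqrt{a_dc_d}\,\cos(\pi/N_d)\in[0,1).
\]
We must show that $1-R=\max_d\rho_d$. The function $h(i)=\sin(\pi i_1/N_1)$ is positive for $1\le i_1<N_1$ and vanishes for $i_1\in\{0,N_1\}$. Since $h(i+e_1)+h(i-e_1)=2\cos(\pi/N_1)\,h(i)$, the right side of~\eqref{eq:key}, with $h$ in place of $u$, equals $\rho_1h(i)$.

Take $\lambda$, $\phi$ and $u$ as in the previous proof, again labeling the axes so that $\phi$ varies along the first. This time choose $i$, with $i,\,i+e_1\in\V$, to maximize $|u(i)|/h(i)$, and call the maximum $M>0$. Then $|u(j)|\le Mh(j)$ for all $j\in\Z^D$ with $0\le j_1\le N_1$. So~\eqref{eq:key} gives $|\lambda|Mh(i)\le\rho_1Mh(i)$. Therefore $1-R\le\max_d\rho_d$.

It remains to show that each $\rho_d$ is an eigenvalue, and we may take $d=1$. Choose $\phi$, depending on $i_1$ only, so that~\eqref{eq:u} gives $u(i)=h(i)$ for $1\le i_1<N_1$. This equality then holds for $i_1\in\{0,N_1\}$ too. For any $\phi$ and $i,\,i+e_1\in\V$, the right side of~\eqref{eq:key} equals $r^{i_1}\big((W\phi)(i+e_1)-(W\phi)(i)\big)$. Hence $W\phi-\rho_1\phi$, which depends on $i_1$ only, has zero differences along the first axis. It is thus a constant $\kappa$, and the nonconstant vector $\phi+\kappa/(\rho_1-1)$ is an eigenvector with eigenvalue $\rho_1$.
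\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:gen}]
Let $W\phi=\lambda\phi$, where $\phi$ varies along, say, the first axis. For any $r>0$, define $u$ by~\eqref{eq:u} and choose $i$ as in the proof of Theorem~\ref{thm:main}. The same subtraction gives
\[
\lambda u(i)=\sum_s p_s\,r^{-s_1}u(i+s),
\]
so $|\lambda|\le\sum_sp_sr^{-s_1}$. Since $r$ is arbitrary, $|\lambda|\le\rho_0$. Finally, at $r=1$ each function $r\mapsto\sum_sp_sr^{-s_d}$ has value $1$ and derivative $-\sum_sp_ss_d\ne0$. Its infimum is therefore less than $1$, and so $\rho_0<1$.
\end{IEEEproof}

\end{document}
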